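# Interpolation and Fixed-Dimension Complexity under Uniform Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fixed dimension, strongly convex and strongly convex–strongly concave problems can be solved with a number of gradient evaluations that is logarithmic in the condition number $\kappa$. We prove that this fails under uniform nondegeneracy alone. Already in dimension four, every deterministic method needs $\kappa^{\Omega(1)}$ queries to halve the gradient norm, even if it receives all derivatives everywhere and function values on a large ball around the solution. The proof rests on an interpolation theorem: in any dimension $d\ge4$, finite data satisfying elementary pairwise inequalities come from a uniformly nondegenerate function on the same space, with polynomial loss in the constants. In contrast, logarithmic complexity returns whenever a fixed curvature orientation exists, even one that is unknown to the method.

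**Key words.** uniform nondegeneracy, interpolation, oracle lower bounds, cutting planes, saddle points

**MSC codes.** 90C26, 90C60, 65K05

## 1. Introduction

Su, Zhang, and Zhao [13, 14] study objectives whose curvature stays away from zero but may have either sign, in directions that change from point to point. For $E\in C^2(\mathbb R^d)$ with gradient $g:=\nabla E$, the symmetric form of their condition is
$$\operatorname{spec}\nabla^2E(x)\subseteq[-L,-\mu]\cup[\mu,L],\qquad \forall x\in\mathbb R^d. \tag{1.1}$$
Equivalently, $\mu\|x-x'\|\le\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'$ [13, Lemma 2.1]. We write $\mathscr F_{\mu,L}(\mathbb R^d)$ for this class and put $\kappa:=L/\mu$. Each member has exactly one stationary point $x^\star$. Its *index* is the number of negative Hessian eigenvalues.

Alternating Descent Ascent (ADA) halves $\|g\|$ on this class in $O(\kappa^2)$ gradient evaluations [14]. That paper concludes that basic solvability depends on the curvature gap rather than on its orientation. It asks whether some lower bound separates the class from its classical special cases.

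Those cases are tractable in two senses. Gradient methods have dimension-free cost polynomial in $\kappa$. Cutting-plane methods have cost polynomial in $d$ and $\log\kappa$, which underlies their polynomial-time solvability [11]. ADA extends the first property to $\mathscr F_{\mu,L}$. This paper concerns the second, and finds an exponential separation.

### 1.1. Main Results

A method is given $\mu$, $L$, a point $x_0$, and a bound $R\ge\|x^\star-x_0\|$. Its first query is $x_0$, and its output counts as a query. Computation between queries is unrestricted.

**Definition.** At a query $x\in\mathbb R^d$, the *oracle of radius $\rho$* returns $\nabla^jE(x)$ for every $j\ge1$. It also returns $E(x)$ if $\|x-x_0\|\le\rho$.

This is stronger than the gradient oracle used by ADA. Our first result is the lower bound.

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge4$, $2\le k\le d-2$, $0<\mu\le L$, and $R>0$. For every deterministic method using the oracle of radius $\kappa^cR$, there is a $C^\infty$ function $E\in\mathscr F_{\mu,L}(\mathbb R^d)$ of index $k$, with $\|x^\star-x_0\|\le R$, such that each of the first $\lfloor\kappa^c\rfloor$ queries satisfies*
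$$\|g(x)\|\ge\tfrac12\|g(x_0)\|>0.$$

Together with ADA, this shows that the deterministic gradient complexity of halving the residual is $\kappa^{\Theta(1)}$ in every dimension $d\ge4$. In particular, no deterministic gradient method has complexity $C(d)\operatorname{polylog}\kappa$, however fast $C(d)$ grows.

The main tool is an interpolation theorem. Its hypotheses hold for data sampled from any member of $\mathscr F_{\mu,L}$.

**Theorem 1.2.** *Let $d\ge4$ and $2\le k\le d-2$. Suppose that $n\ge2$ triples $(x_i,g_i,E_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, with distinct $x_i$, satisfy*
$$\mu\|x_i-x_j\|\le\|g_i-g_j\|\le L\|x_i-x_j\|, \tag{1.2}$$
$$|E_i-E_j-\langle g_j,x_i-x_j\rangle|\le\tfrac L2\|x_i-x_j\|^2 \tag{1.3}$$
*for all $i,j$. Then there is a $C^\infty$ function $E\in\mathscr F_{\mu/\Gamma,\,\Gamma L}(\mathbb R^d)$ of index $k$ with $E(x_i)=E_i$ and $\nabla E(x_i)=g_i$. Here $\Gamma=(dnL/\mu)^C$ and $C$ is an absolute constant.*

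No dimensions are added, and $\Gamma$ does not depend on the spacing of the points. Thus, up to this polynomial loss, every finite-point inequality valid for the class follows from (1.2)–(1.3). This includes the three-point descent–ascent inequalities of [14].

Finally, a fixed orientation restores logarithmic complexity, whether or not it is known.

**Theorem 1.3.** *Let $g$ be $L$-Lipschitz with $g(x^\star)=0$. Suppose that some matrix $A$ with $\|A\|\le1$ and some $\nu>0$ satisfy*
$$\langle g(x),A(x-x^\star)\rangle\ge\nu\|x-x^\star\|^2,\qquad\forall x\in\mathbb R^d. \tag{1.4}$$
*For $0<\varepsilon<\|g(x_0)\|$, a deterministic method that knows $\nu$ but not $A$ finds a point with $\|g(x)\|\le\varepsilon$ in*
$$O\Big(d^2\log\frac{2L\|g(x_0)\|}{\nu\varepsilon}\Big)$$
*gradient evaluations.*

All three classical benchmarks of [14] satisfy (1.4).

The exponent $c$ in Theorem 1.1 is small and has not been optimized. The theorem therefore does not decide whether the dimension-free rate $O(\kappa\log(1/\varepsilon))$ asked for in [14] is attainable. It also does not cover randomized methods, or function values at distance greater than $\kappa^cR$ from $x_0$.

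### 1.2. Related Work

The closest lower bound is in [13], where stationary-point computation on a ball is shown to cost $\exp(\Theta(d))$ queries at fixed spectral endpoints. There the dimension grows and all queries are confined to the ball. Here the dimension is fixed and derivatives may be queried anywhere. Chain constructions such as [2, 17] use at least as many dimensions as queries, so they do not exclude complexity $\operatorname{poly}(d)\log\kappa$. Neither do quadratics, which are determined up to a constant by $d+1$ gradients.

Polynomial lower bounds in fixed dimension are known for Brouwer fixed points [5] and for stationary points of general smooth functions [1, 6, 16]. Section 3 borrows their idea of a hidden path that is extended as queries arrive. The new difficulty is to make the final vector field both a gradient and a global bi-Lipschitz homeomorphism.

Exact interpolation conditions are known for smooth strongly convex functions [15] and for several convex–concave classes [8]. The matrices allowed by (1.1) form a nonconvex set, so averaging and Whitney extension [18] do not preserve the class. Our construction extends a correspondence and its inverse separately. This idea goes back to Klee [7] and underlies outer bi-Lipschitz extension [10], where dimensions are added and no gradient structure is required. We also use two devices from [13, Examples 2.8 and 2.9]: a bilinear term tolerates arbitrary curvature in one of its variables, and a Hessian can be changed slowly on a logarithmic radial scale. Resisting oracles with uninformative Hessians also appear in [4].

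### 1.3. Organization

Section 2 proves the interpolation theorem. Section 3 derives the oracle lower bound. Section 4 proves Theorem 1.3 and applies it to the classical settings. Section 5 lists the remaining questions.

## 2. Interpolation

Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and matrix norms are operator norms. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$.

We use Hadamard's theorem: a smooth map $\mathbb R^m\to\mathbb R^m$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism (see [13, Lemma 2.1]). We also need a finite form of Whitney's construction.

**Lemma 2.1.** *Let $z_1,\dots,z_n\in\mathbb R^m$ have pairwise distances at least $s>0$, and put $\mathsf d(z):=\min_i\|z-z_i\|$.*

1. *There is a smooth partition of unity $(\phi_i)$ such that $\phi_i=1$ on $B(z_i,s/3)$, $\|z-z_i\|\le2\mathsf d(z)$ on $\operatorname{supp}\phi_i$, and $\|\nabla^j\phi_i\|\le Cn^{2j}\mathsf d^{-j}$ for $j=1,2$.*
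2. *Suppose affine functions $\ell_i$ satisfy*
$$\|\nabla\ell_i-\nabla\ell_j\|\le W\|z_i-z_j\|,\qquad|\ell_i(z_i)-\ell_j(z_i)|\le W\|z_i-z_j\|^2. \tag{2.1}$$
*Then $f:=\sum_i\phi_i\ell_i$ equals $\ell_i$ on $B(z_i,s/3)$, and $\|\nabla^2f\|\le Cn^5W$.*

*Proof.* Put $\theta_i(z):=\prod_{j\ne i}\chi(\|z-z_i\|/\|z-z_j\|)$, where the $j$th factor is zero at $z_j$. Each factor is smooth, with first and second derivatives bounded by $C/\mathsf d$ and $C/\mathsf d^2$. If $z_i$ is nearest to $z$, then $\theta_i(z)=1$. Hence $\phi_i:=\theta_i/\sum_j\theta_j$ has the properties in part 1.

For part 2, let $z_j$ be nearest to $z$. If $z\in\operatorname{supp}\phi_i$, then $\|z_i-z_j\|\le3\mathsf d$. Thus $\|\nabla(\ell_i-\ell_j)\|\le3W\mathsf d$ and $|(\ell_i-\ell_j)(z)|\le15W\mathsf d^2$. Now differentiate $f-\ell_j=\sum_i\phi_i(\ell_i-\ell_j)$ twice. ∎

### 2.1. Separate Nondegeneracy

A partial Legendre transform splits (1.1) into conditions on two diagonal blocks. For $K\ge1$, call a smooth function $G(\xi,\pi)$ *$K$-separately nondegenerate* if, everywhere,
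$$\|\nabla^2G\|\le K,\qquad\|G_{\xi\xi}^{-1}\|\le K,\qquad\|G_{\pi\pi}^{-1}\|\le K.$$
Such a function may have many critical points. This is the freedom we exploit.

**Lemma 2.2.** *Let $G$ be $K$-separately nondegenerate. The equation $y=-G_\pi(\xi,\pi)$ has a unique smooth solution $\pi(\xi,y)$, and*
$$E(\xi,y):=G(\xi,\pi)+\langle\pi,y\rangle$$
*satisfies $\nabla E=(G_\xi,\pi)$. Both $\nabla^2E$ and its inverse have norm at most $6K^3$. The index of $E$ is that of $G_{\xi\xi}\oplus(-G_{\pi\pi})$.*

*Proof.* Hadamard's theorem gives $\pi(\xi,y)$, and differentiation gives the gradient. Write $x=(\xi,y)$, $g=(\eta,\pi)$, and $Z=(\xi,\pi)$. Their variations satisfy
$$\dot\eta=G_{\xi\xi}\dot\xi+G_{\xi\pi}\dot\pi,\qquad\dot y=-G_{\pi\xi}\dot\xi-G_{\pi\pi}\dot\pi.$$
Therefore $\|\dot x\|$ and $\|\dot g\|$ both lie between $\|\dot Z\|/(3K^2)$ and $2K\|\dot Z\|$. The index follows from $\langle\dot x,\dot g\rangle=\langle\dot\xi,G_{\xi\xi}\dot\xi\rangle-\langle\dot\pi,G_{\pi\pi}\dot\pi\rangle$. ∎

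We say that a function is *flat* at a point if its value and gradient vanish there. Flat points can be moved by any displacement with a small Lipschitz constant.

**Lemma 2.3.** *Let $G_0$ be smooth, with $\|\nabla^2G_0\|\le K$ for some $K\ge1$, and flat at distinct points $z_1,\dots,z_n$. Suppose that $\|e_i-e_j\|\le\sigma\|z_i-z_j\|$ and that $Kn^5\sigma$ is below a small absolute constant. Then there is a smooth $G_1$, flat at every $z_i+e_i$, each of whose Hessians is within $CK^2n^5\sigma$ of a Hessian of $G_0$.*

*Proof.* Lemma 2.1 gives $S(z,p)$ that equals $\langle e_i,p\rangle$ near $(z_i,0)$ and has $\|\nabla^2S\|\le Cn^5\sigma$. For fixed $\hat z$, consider
$$(z,p)\mapsto G_0(z)+\langle p,\hat z-z\rangle-S(z,p).$$
With $H=\nabla^2G_0(z)$, its Hessian is within $Cn^5\sigma$ of
$$\begin{pmatrix}H&-I\\-I&0\end{pmatrix},\qquad\text{whose inverse}\quad\begin{pmatrix}0&-I\\-I&-H\end{pmatrix}$$
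has norm at most $2K$. By Hadamard's theorem there is a unique critical point, and it depends smoothly on $\hat z$. Let $G_1(\hat z)$ be the critical value.

Then $\nabla G_1=p$, and $\nabla^2G_1$ is minus the lower right block of the inverse Hessian. This equals $H+O(K^2n^5\sigma)$. For $\hat z=z_i+e_i$, the critical point is $(z_i,0)$ and the critical value is zero. ∎

### 2.2. A Four-Dimensional Model

Write $z=(\xi,\pi)$ with $\xi=(t,w)$ and $\pi=(a,b)$, and put
$$Q(z):=tw+ab,\qquad J:=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Consider distinct points of the form
$$z_i=(t_i,0,r_i,r_i),\qquad D^{-1}|r_i-r_j|\le|t_i-t_j|\le D|r_i-r_j|. \tag{2.2}$$
The orderings of the $t_i$ and the $r_i$ may be unrelated. We seek a separately nondegenerate function that is flat at every $z_i$.

The plan is to subtract two terms from $Q$. The first is $w\,\omega(\pi)$, where $\omega$ recovers $t_i$ from $\pi_i:=(r_i,r_i)$. The second recovers $r_i$ from $t_i$. The first term adds $-w\nabla^2\omega$ to the $\pi$-block, with a large coefficient of either sign. We make this harmless by keeping $\nabla^2\omega$ in the convex cone of symmetric matrices
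$$\mathcal K_\gamma:=\{W:\ W_{aa}\ge\gamma\|W\|,\ \ W_{bb}\le-\gamma\|W\|\},\qquad0<\gamma\le1.$$

**Lemma 2.4.** *If $W\in\mathcal K_\gamma$ or $-W\in\mathcal K_\gamma$, then $\sigma_{\min}(J+W)\ge\gamma^2/2$.*

*Proof.* Since $\|W\|\ge|W_{ab}|$,
$$\Delta:=-\det(J+W)\ge\gamma^2\|W\|^2+(1+W_{ab})^2\ge\gamma^2/2.$$
Also $\|J+W\|^2\le2\|W\|^2+2(1+W_{ab})^2\le2\Delta/\gamma^2$. Hence $\sigma_{\min}=\Delta/\|J+W\|\ge\gamma\sqrt{\Delta/2}\ge\gamma^2/2$. ∎

We first treat configurations whose spread is at most exponential. Let $N$ exceed a sufficiently large absolute constant, and assume
$$n,D\le N,\qquad z_1=0,\qquad e^{-N}\le s\le|r_i-r_j|\le1\quad(i\ne j). \tag{2.3}$$

**Lemma 2.5.** *Under (2.2)–(2.3), there is a smooth $\omega:\mathbb R^2\to\mathbb R$ such that*

1. *$\omega(\pi_i)=t_i$ for all $i$;*
2. *$\nabla^2\omega\in\mathcal K_\gamma$ everywhere, with $\gamma=1/(20N^2)$;*
3. *$\|\nabla\omega(\pi)\|\le N^{10}$ for $\|\pi\|\le N^{81}$.*

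*Proof.* Put $\delta:=1/N$, $p:=1+\delta$, $\eta:=\delta/2$, and $\langle\pi\rangle:=(\|\pi\|^2+s^2)^{1/2}$. Define
$$\psi(a,b):=(a^2+\eta^2b^2+s^2)^{p/2}-(\eta^2a^2+b^2+s^2)^{p/2}.$$
Both quantities in parentheses lie between $\eta^2\langle\pi\rangle^2$ and $\langle\pi\rangle^2$. The second $a$-derivative of the first term is therefore at least $p\delta\langle\pi\rangle^{p-2}$. That of the second term is at most $p\eta^p\langle\pi\rangle^{p-2}$. Using antisymmetry in $(a,b)$ and differentiating directly, we obtain
$$\psi_{aa},\,-\psi_{bb}\ge\frac{\langle\pi\rangle^{\delta-1}}{2N},\qquad\|\nabla^2\psi\|\le4N\langle\pi\rangle^{\delta-1},\qquad\|\nabla\psi\|\le4\langle\pi\rangle^\delta. \tag{2.4}$$
Moreover, $\psi$ vanishes on the diagonal $a=b$.

Take the partition of Lemma 2.1 for the points $\pi_i$, and put $\tau:=\sum_it_i\phi_i$. Subtracting the value at the nearest point, as in that lemma, gives
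$$\|\nabla\tau\|\le CN^4,\qquad\|\nabla^2\tau\|\le CN^6/\mathsf d.$$
The Hessian of $\tau$ vanishes where $\mathsf d<s/3$. Elsewhere,
$$m(\pi):=\sum_i\langle\pi-\pi_i\rangle^{\delta-1}\ge\frac{s^\delta}{4\mathsf d}\ge\frac1{4e\,\mathsf d}.$$
Thus $\|\nabla^2\tau\|\le CN^6m$ everywhere. Now set
$$\omega(\pi):=\tau(\pi)+N^8\sum_i\psi(\pi-\pi_i).$$
All the $\pi_i$ lie on the diagonal, so the sum vanishes at each of them. This proves part 1.

By (2.4), $\omega_{aa},-\omega_{bb}\ge N^7m/4$ and $\|\nabla^2\omega\|\le5N^9m$, which proves part 2. Part 3 follows because $\langle\pi-\pi_i\rangle^{1/N}\le2$ in the stated range. ∎

**Proposition 2.6.** *Under (2.2)–(2.3), put $K:=N^{101}$. There is a $K$-separately nondegenerate $G$ on $\mathbb R^2\times\mathbb R^2$ that equals $Q$ outside $B(0,K)$ and equals $Q(\cdot-z_i)$ on each ball $B(z_i,s/K)$.*

*Proof.* With $\ell_i(\pi):=r_i(a+b)-r_i^2$, we have
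$$Q(z-z_i)=Q(z)-\ell_i(\pi)-t_iw. \tag{2.5}$$
We interpolate the last two terms separately and then truncate.

*Step 1: the term $\ell_i$.* Use the variable $u:=(t,N^{-15}\pi)\in\mathbb R^3$. The points $u_i:=(t_i,N^{-15}\pi_i)$ have norm at most $2N$ and pairwise distances at least $s/N$. Since $\ell_i(\pi_i)-\ell_j(\pi_i)=(r_i-r_j)^2$, condition (2.1) holds in this variable with $W=2N^{17}$.

Let $f(u)$ be the interpolant from Lemma 2.1. It is flat at the origin because $\ell_1=0$. Hence
$$\Upsilon(t,\pi):=\chi\big(\|u\|/(3N)\big)f(u)$$
has Hessian at most $CN^{22}$ in $u$. In the original variables,
$$\|\nabla^2\Upsilon\|\le N^{23},\qquad\|\Upsilon_{\pi\pi}\|\le N^{-7},\qquad|\Upsilon|,\ \|\nabla\Upsilon\|\le N^{26}. \tag{2.6}$$
The function $\Upsilon$ equals $\ell_i$ within distance $s/(3N)$ of $(t_i,\pi_i)$. It vanishes outside
$$\mathcal R:=\{z:\ |t|\le6N,\ \|\pi\|\le N^{17}\}.$$

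*Step 2: the term $t_iw$.* Put $\Lambda:=N^{10}$, $B:=N^{20}$, and $\Theta:=N^{60}$. Let $\varphi$ be a fixed smooth probability density supported in the unit disc. With $\omega$ from Lemma 2.5, define
$$\bar\omega(\varrho,\pi):=\int\omega(\pi+\varrho y)\varphi(y)\,dy,\qquad\Xi(w,\pi):=w\,\bar\omega(w/\Theta,\pi),\qquad U_i:=\Xi-t_iw.$$
Note that $U_1=\Xi$. Since $\mathcal K_\gamma$ is a convex cone,
$$\Xi_{\pi\pi}\in\mathcal K_\gamma\cup(-\mathcal K_\gamma)\qquad\text{everywhere}. \tag{2.7}$$

We only use the range $|w|\le2\Theta$, $\|\pi\|\le2B\Theta$. There the first derivatives of $\bar\omega$ are at most $\Lambda$. Integration by parts in $y$ bounds its second derivatives by $C\Lambda/|\varrho|$. Writing $\epsilon_i:=\|\pi-\pi_i\|+|w|/\Theta$, we obtain
$$\begin{gathered}|U_i|\le\Lambda|w|\epsilon_i,\qquad|\partial_wU_i|\le2\Lambda\epsilon_i,\qquad\|\nabla_\pi U_i\|\le\Lambda|w|,\\|\partial_w^2U_i|\le C\Lambda/\Theta,\qquad\|\nabla^2U_i\|\le C\Lambda\Theta.\end{gathered} \tag{2.8}$$

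*Step 3: truncation.* For $\lambda>0$, let
$$\zeta_\lambda(z):=\chi\Big(\frac w\lambda\Big)\,\chi\Big(\frac{\|\pi\|}{B\lambda}\Big)\,\chi\Big(\frac t{B^2\lambda}\Big).$$
With $\lambda_0:=sN^{-42}$, define
$$G:=Q-\zeta_\Theta\,(\Upsilon+\Xi)+\sum_i\zeta_{\lambda_0}(\cdot-z_i)\,U_i.$$
Call the support of $\zeta_{\lambda_0}(\cdot-z_i)$ the $i$th *inner box*. These boxes are disjoint. On the $i$th box, $\zeta_\Theta=1$ and $\Upsilon=\ell_i$, so (2.5) gives
$$G=Q(\cdot-z_i)-\big(1-\zeta_{\lambda_0}(\cdot-z_i)\big)U_i.$$
This proves the claimed identity near $z_i$. The identity outside $B(0,K)$ holds because all cutoffs vanish there.

*Step 4: the diagonal blocks.* There are two cases.

First consider a point in an inner box or outside $\mathcal R$. Up to an affine function, $G=Q-\vartheta U_i$ there. Either $\vartheta=1-\zeta_\lambda(\cdot-z_i)$ with $\lambda=\lambda_0$, or $\vartheta=\zeta_\lambda$ with $\lambda=\Theta$ and $i=1$. On the support of the relevant $\zeta_\lambda$ we have $|w|\le2\lambda$ and $\epsilon_i\le3B\lambda$. The product rule and (2.8) give
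$$G_{tt}=O(\Lambda B^{-3}),\qquad G_{tw}=1+O(\Lambda/B),\qquad G_{ww}=O(\Lambda B),$$
$$G_{\pi\pi}=J-\vartheta\,\Xi_{\pi\pi}+O(\Lambda/B).$$

Next consider a point of $\mathcal R$ outside the inner boxes. There $G=Q-\chi(w/\Theta)(\Upsilon+\Xi)$, and $\epsilon_1\le2N^{17}$ on the support of this cutoff. By (2.6) and (2.8),
$$G_{tt}=O(N^{23}),\qquad G_{tw}=1+O(N^{-34}),\qquad G_{ww}=O(N^{-33}),$$
$$G_{\pi\pi}=J-\chi(w/\Theta)\,\Xi_{\pi\pi}+O(N^{-7}).$$

In both cases $\det G_{\xi\xi}=-1+O(N^{-10})$ and $\|G_{\xi\xi}\|=O(N^{30})$, so $\|G_{\xi\xi}^{-1}\|\le K$. By (2.7) and Lemma 2.4,
$$\sigma_{\min}(G_{\pi\pi})\ge\frac1{800N^4}-O(N^{-7})\ge N^{-5}.$$
Finally, (2.6), (2.8), and the product rule bound every second derivative of $G$ by $C\Lambda\Theta=CN^{70}$. ∎

The function $G$ is a translate of $Q$ both near the data and at infinity. Copies can therefore be nested without increasing $K$, which removes the restriction on the spread.

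**Proposition 2.7.** *For any $n$ points satisfying (2.2) with $D\ge1$, there is a $K$-separately nondegenerate function that is flat at all of them and whose two diagonal blocks have index one. One may take $K=N^{101}$ with $N=N_0(nD)^2$, where $N_0$ is absolute.*

*Proof.* Take $N_0$ large enough that $K^{-3n}\ge e^{-N}$. For a subset $S$ of the indices, let $\operatorname{diam}S$ be the diameter of $\{r_j:j\in S\}$. We prove the following by induction on $|S|$. For each $i\in S$, there is a $K$-separately nondegenerate function that is flat at all $z_j$, $j\in S$, and equals $Q(\cdot-z_i)$ outside $B(z_i,K\operatorname{diam}S)$.

For a single point, take $Q(\cdot-z_i)$. Otherwise, translate and rescale so that $z_i=0$ and $\operatorname{diam}S=1$. The rescaling $G\mapsto\lambda^2G(\cdot/\lambda)$ preserves $Q$ and all Hessian bounds.

There are fewer than $n$ gaps between consecutive values $r_j$. So for some $l\in\{1,\dots,n\}$, no gap has length in $(K^{-3l-3},K^{-3l}]$. Put $s:=K^{-3l}$, and split $S$ at every gap longer than $s$. The longest gap is at least $1/n>s$, so there are at least two clusters. Each has diameter at most $nsK^{-3}$.

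Choose one representative from each cluster, including $i$, and apply Proposition 2.6 to the representatives. The resulting function equals $Q(\cdot-z_j)$ on the disjoint balls $B(z_j,s/K)$ around them.

By induction, the cluster of $z_j$ has its own function. That function equals $Q(\cdot-z_j)$ outside the ball of radius $nsK^{-2}<s/K$ around $z_j$, and this smaller ball contains the cluster. Substituting these functions into their balls completes the induction.

Both diagonal blocks are nonsingular everywhere and equal $J$ at infinity, so they have index one. ∎

### 2.3. General Data

*Proof of Theorem 1.2.* Scale the data so that $L=1$ and $\mu=1/\kappa$. Superscripts denote coordinates, and $\Delta$ denotes the difference between the data with indices $i$ and $j$.

*Step 1: coordinates.* Put $\alpha:=1/(2n^2\sqrt d)$. For a uniformly random unit vector, a given coordinate has modulus at most $\epsilon$ with probability at most $\epsilon\sqrt d$. A union bound therefore gives an orthonormal basis in which
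$$t_i:=x_i^1,\quad r_i:=\tfrac12(g_i^3+g_i^4)\qquad\text{satisfy}\qquad|\Delta t|\ge\alpha\|\Delta x\|,\quad|\Delta r|\ge\alpha\|\Delta g\|$$
for all pairs. Thus (2.2) holds with $D:=\kappa/\alpha$.

Take the function from Proposition 2.7. Add $d-4$ further $\xi$-variables through a quadratic $\frac12\sum_l\pm\xi_l^2$ with $k-2$ negative signs. This gives a $K$-separately nondegenerate $G_0$ on $\mathbb R^{d-2}\times\mathbb R^2$. It is flat at the points
$$z_i=\big((t_i,0,\dots,0),(r_i,r_i)\big),$$
and its diagonal blocks have indices $k-1$ and $1$.

*Step 2: transformed data.* Write $x_i=(\xi_i,y_i)$ and $g_i=(\eta_i,q_i)$, where $y_i$ and $q_i$ consist of coordinates 3 and 4. Put
$$Z_i:=(\xi_i,q_i),\qquad P_i:=(\eta_i,-y_i),\qquad V_i:=E_i-\langle q_i,y_i\rangle.$$
By Lemma 2.2, it suffices to find a separately nondegenerate $G$, with the same block indices as $G_0$, such that $G(Z_i)=V_i$ and $\nabla G(Z_i)=P_i$.

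We have $\|\Delta Z\|,\|\Delta P\|\le2D\|\Delta z\|$. Expanding $\Delta\langle q,y\rangle$ and using (1.3) in both orders gives
$$\big|\Delta V-\tfrac12\langle P_i+P_j,\Delta Z\rangle\big|=\big|\Delta E-\tfrac12\langle g_i+g_j,\Delta x\rangle\big|\le D^2\|\Delta z\|^2. \tag{2.9}$$

*Step 3: reduction to the model.* Let $\Pi$ be the orthogonal projection onto the plane of points $((t,0,\dots,0),(r,r))$, so that $\Pi Z_i=z_i$. Put $\epsilon:=K^{-4}$ and $M:=\Pi+\epsilon(I-\Pi)$. This symmetric matrix respects the splitting into $\xi$ and $\pi$. Define
$$\hat Z_i:=MZ_i,\qquad\hat P_i:=\epsilon^2M^{-1}P_i,\qquad\hat V_i:=\epsilon^2V_i.$$

The displacements $\hat Z_i-z_i$ satisfy Lemma 2.3 with $\sigma=2\epsilon D$. We obtain a function $G_1$ that is flat at every $\hat Z_i$.

Next, $\|\Delta\hat Z\|\ge\|\Delta z\|$ and $\|\Delta\hat P\|\le2\epsilon D\|\Delta z\|$, while the left side of (2.9) is multiplied by $\epsilon^2$. Hence the affine functions $\hat V_i+\langle\hat P_i,\cdot-\hat Z_i\rangle$ satisfy (2.1) at the points $\hat Z_i$ with $W=2\epsilon D$. Let $f$ be their interpolant from Lemma 2.1.

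Each Hessian of $\hat G:=G_1+f$ is within $CK^2n^5D\epsilon\le1/(2K)$ of a Hessian of $G_0$. So $\hat G$ is $2K$-separately nondegenerate and has the same block indices. The function
$$G(Z):=\epsilon^{-2}\hat G(MZ)$$
has the required values and gradients, and it is $2K^9$-separately nondegenerate.

Lemma 2.2 now gives an interpolant $E$ of index $k$ whose Hessian and inverse Hessian have norm at most $48K^{27}$. Since $K\le(dn\kappa)^C$, the theorem follows. ∎

## 3. Oracle Complexity

The adversary answers with a bi-Lipschitz vector field that is a gradient on a large ball, but need not be one outside it. Theorem 1.2 then turns the finite transcript into a member of the class. In this section, $\operatorname{poly}(n)$ denotes a quantity at most $n^C$, where $n\ge2$.

### 3.1. A Hidden Channel

Put $T:=2+n(n+1)$, $R_n:=T+2+2n$, and $\rho:=2nR_n$. Fix a smooth nondecreasing function $m$ with $|m''|\le C$ such that:

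- $m=0$ on $(-\infty,0]$, and $m$ is constant on $[T+1,\infty)$;
- $m'\le1-\frac1{4T}$ everywhere, with equality on $[\frac14,T]$.

Then $u-m(u)\le\frac12$ for all $u\le T$. Put $\theta(v):=\chi(2v)$.

A *path* is a smooth function $h:\mathbb R\to[0,2n]$ that vanishes on $(-\infty,2]$ and has $|h'|,|h''|\le Cn$. Its *channel* is the set $\{(u,v):|v-h(u)|<1\}$. Define
$$\bar v:=v-h(u),\qquad\bar u:=u-\theta(\bar v)m(u),\qquad F(u,v):=\big(\bar u-1,\ \bar v+h(\bar u)\big).$$
This map straightens the channel, pulls its core backward, and restores its shape.

Let $[y]$ denote the projection of $y\in\mathbb R$ onto an interval $[-Y,Y]$. For $y=(y_1,y_2)$, put
$$\begin{aligned}S_1y&:=\big(y_1+h'(\bar u)[y_2],\ y_2\big),\\S_2y&:=\big(y_1-\theta(\bar v)m'(u)[y_1],\ y_2-\theta'(\bar v)m(u)[y_1]\big),\\S_3y&:=\big(y_1-h'(u)[y_2],\ y_2\big).\end{aligned}$$
Without the projections, $S_3S_2S_1y=DF(u,v)^\top y$ by the chain rule. Choose $Y=\operatorname{poly}(n)$ so that, for every path, no projection is active when $\|y\|\le\rho$. For $x=(u,v,y)\in\mathbb R^4$, define
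$$\mathcal G_h(x):=\big(S_3S_2S_1y,\ F(u,v)\big),\qquad\mathcal E_h(x):=\langle y,F(u,v)\rangle.$$

**Lemma 3.1.** *Every path has the following properties.*

1. *$\mathcal G_h$ is a bijection, and both it and its inverse are $\operatorname{poly}(n)$-Lipschitz. On $\|x\|\le\rho$, it equals $\nabla\mathcal E_h$.*
2. *$\mathcal G_h(x)$ and $\mathcal E_h(x)$ depend only on the restriction of $h$ to $(-\infty,u]$. Outside the channel, they do not depend on $h$.*
3. *$\|\mathcal G_h(0)\|=1$, and the zero of $\mathcal G_h$ has norm at most $R_n$.*
4. *If $\|\mathcal G_h(x)\|<\frac12$, then $u>T$ and $(u,v)$ lies in the channel.*

*Proof.* Up to a translation, $F$ is a composition of three triangular maps. Their diagonal slopes lie in $[\frac1{4T},1]$, and their off-diagonal slopes are $\operatorname{poly}(n)$. The same holds for $S_1,S_2,S_3$ as maps of $y$. Because $|[y_j]|\le Y$, these maps are also $\operatorname{poly}(n)$-Lipschitz in $(u,v)$. To invert $\mathcal G_h$, recover $(u,v)$ from $F$ and then recover $y$. This proves part 1.

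The first claim in part 2 follows from $\bar u\le u$. Outside the channel, $\theta(\bar v)=\theta'(\bar v)=0$. Then $\bar u=u$, $S_2$ is the identity, and $S_3$ inverts $S_1$. Hence $\mathcal G_h(x)=(y,u-1,v)$.

For part 3, $\mathcal G_h(0)=(0,0,-1,0)$. At the zero of $\mathcal G_h$ we have $y=0$, $v=h(u)$, and $u=1+m(u)\in[1,T+2]$.

Finally, $\|F\|<\frac12$ forces $\frac12<\bar u<\frac32$. Then $h(\bar u)=0$, so $|\bar v|<\frac12$. Thus $u-m(u)=\bar u>\frac12$, which implies $u>T$. ∎

### 3.2. The Lower Bound

*Proof of Theorem 1.1.* Put $n:=\lfloor\kappa^c\rfloor$, with $c$ fixed at the end. If $n=1$, a quadratic with $x^\star\ne x_0$ suffices, so assume $n\ge2$. Translating and rescaling, we may take $x_0=0$, $R=R_n$, and $\mu L=1$. Then $\kappa^cR\le\rho$. We first treat $d=4$ and $k=2$.

*Step 1: the transcript.* The adversary maintains a path $h$ and an integer frontier $a$ with two properties:

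- $h$ is constant on $[a,\infty)$;
- every past query with $u>a$ lies outside the channel.

Initially $h=0$ and $a=2$.

When a query arrives, at most $n$ queries have been made, including the new one. Choose an integer $j\in[a,a+n]$ such that $(j,j+1)$ contains none of their $u$-coordinates. Choose a level in $\{0,2,\dots,2n\}$ at distance at least one from all their $v$-coordinates. Keep $h$ on $(-\infty,j]$, move it to the new level by a fixed smooth step on $[j,j+1]$, and keep it constant afterward. Set $a:=j+1$.

Both properties are preserved. By Lemma 3.1(2), all earlier answers remain valid. Indeed, an earlier query either has $u\le j$ or lies outside both the old and the new channel.

The adversary returns the gradient $\mathcal G_h(x)$, the Hessian $\Sigma:=\operatorname{diag}(1,1,-1,-1)$, and zero for all higher derivatives. If $\|x\|\le\rho$, it also assigns the value $\mathcal E_h(x)$.

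After $n$ queries, $a\le T$. By Lemma 3.1(3)–(4), every returned gradient has norm at least $\frac12=\frac12\|\mathcal G_h(0)\|$.

*Step 2: the missing values.* Fix the final path. Let the $x_i$ be the distinct queries together with the zero of $\mathcal G_h$, and put $g_i:=\mathcal G_h(x_i)$. These data satisfy (1.2) with constants $1/L_0$ and $L_0=\operatorname{poly}(n)$. Call $x_i$ *near* if $\|x_i\|\le\rho$, and set $E_i:=\mathcal E_h(x_i)$ for near points.

Form the complete graph on the $x_i$. Give an edge weight zero if both endpoints are near, and its Euclidean length otherwise. In a minimum spanning tree, the near points form a subtree. Define the remaining values by requiring
$$E_i-E_j=\tfrac12\langle g_i+g_j,x_i-x_j\rangle$$
on each tree edge of positive weight. Inequality (1.3) then holds with constant $L_0$ on those edges. It also holds for every pair of near points, by Lemma 3.1(1).

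Take any other pair, at distance $\delta$. By minimality, each positive-weight edge on its tree path has length at most $\delta$. The zero-weight edges form at most one stretch. Replace that stretch by a single segment, whose length is at most $(n+1)\delta$ by the triangle inequality.

We obtain a polygon from $x_j$ to $x_i$ of total length at most $3n\delta$, with (1.3) valid on each segment. Let $l_1,l_2,\dots$ be its segment lengths. Summing along it gives
$$|E_i-E_j-\langle g_j,x_i-x_j\rangle|\le\sum_e\Big(\frac{L_0}2l_e^2+L_0l_e\sum_{e'<e}l_{e'}\Big)\le\frac{L_0}2(3n\delta)^2.$$
Thus (1.3) holds for all pairs with constant $9n^2L_0$.

Theorem 1.2 gives a smooth interpolant $E\in\mathscr F_{1/\Gamma,\Gamma}(\mathbb R^4)$ of index two, with $\Gamma=\operatorname{poly}(n)$. Its stationary point is the zero of $\mathcal G_h$, so $\|x^\star\|\le R$.

*Step 3: higher derivatives.* We modify $E$ in small disjoint balls around the $x_i$. First cut off the third-order Taylor remainder, so that $E$ is exactly quadratic on a ball $B(x_i,r)$. For small radii, this changes the Hessian by an arbitrarily small amount.

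The symmetric matrices of index two with spectrum in $\pm[1/\Gamma,\Gamma]$ form a path-connected set: move the eigenvalues to $\pm1$, then rotate. Choose a smooth path $H(\cdot)$ in this set that equals $\Sigma$ on $(-\infty,-2]$ and $\nabla^2E(x_i)$ on $[-1,\infty)$. With $e=x-x_i$, replace the quadratic term on $B(x_i,r)$ by
$$\tfrac12\big\langle e,\ H\big(\epsilon\log(\|e\|/r)\big)e\big\rangle.$$
Its Hessian differs from $H(\epsilon\log(\|e\|/r))$ by an amount that tends uniformly to zero with $\epsilon$.

For small $r$ and $\epsilon$, the modified function belongs to $\mathscr F_{1/(2\Gamma),\,2\Gamma}$ and reproduces every oracle answer. Since the method is deterministic, it makes the same $n$ queries on this function.

We have $4\Gamma^2\le n^{C_1}$ for an absolute $C_1$. Taking $c:=1/C_1$ gives $4\Gamma^2\le\kappa$, and hence $E\in\mathscr F_{\mu,L}$.

For $d>4$, run the adversary on the first four coordinates and add the fixed quadratic $\frac12\sum_{l>4}\pm(x^l)^2$ with $k-2$ negative signs. This leaves $\|g(x_0)\|$ and $\|x^\star\|$ unchanged, and it cannot decrease any other gradient norm. ∎

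## 4. Classical Benchmarks

### 4.1. An Unknown Orientation

Condition (1.4) gives no usable half-space containing $x^\star$ when $A$ is unknown. It does give one containing the pair $(A,Ax^\star)$. We apply the center-of-gravity method [9, 12] to that pair. We use Grünbaum's theorem [3]: every half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.

*Proof of Theorem 1.3.* Take $x_0=0$ and put $R:=\|g(0)\|/\nu$. Then $\|x^\star\|\le R$ by (1.4), so $b:=Ax^\star/R$ has norm at most one. Start with the convex body
$$\mathcal C:=\{(A',b'):\ \|A'\|\le2,\ \|b'\|\le2\}\subset\mathbb R^{d^2+d}.$$

At step $t$, choose $(A_t,b_t)$ with $A_t$ invertible, so close to the centroid that every half-space bounded by a hyperplane through it contains at most $2/3$ of the volume. This is possible because $1-1/e<2/3$. Query $x_t:=RA_t^{-1}b_t$, and stop if $\|g(x_t)\|\le\varepsilon$. Otherwise intersect $\mathcal C$ with
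$$\{(A',b'):\ \langle g(x_t),A'x_t-Rb'\rangle\ge0\}.$$
The boundary of this half-space passes through $(A_t,b_t)$.

If the method has not stopped, then $e_t:=\|x_t-x^\star\|>\varepsilon/L$. Put
$$\delta:=\frac{\nu}{L(1+2RL/\varepsilon)}\le1.$$
Whenever $\|A'-A\|\le\delta$ and $\|b'-b\|\le\delta$, condition (1.4) gives
$$\langle g(x_t),A'x_t-Rb'\rangle\ge\nu e_t^2-Le_t\,\delta\,(e_t+2R)\ge0.$$
So a fraction $(\delta/2)^{d^2+d}$ of the initial volume is never removed. Each cut multiplies the volume by at most $2/3$, and the method therefore stops after $O(d^2\log(2/\delta))$ queries. ∎

### 4.2. Convex–Concave and Constrained Problems

For a $\mu$-strongly convex objective, (1.4) holds with $A=I$ and $\nu=\mu$.

Suppose next that $E$ is $\mu$-strongly convex along one subspace and $\mu$-strongly concave along a complementary one. The subspaces may be unknown and need not be orthogonal. Let $\Pi_\pm$ be the associated projections, and put $S:=\Pi_+-\Pi_-$ and $e:=x-x^\star$. Strong monotonicity of the saddle operator gives
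$$\langle g(x),Se\rangle\ge\mu\big(\|\Pi_+e\|^2+\|\Pi_-e\|^2\big)\ge\frac\mu2\max\{\|e\|^2,\|Se\|^2\}.$$
Hence $\|S\|\le2L/\mu$, and (1.4) holds with $A=\mu S/(2L)$ and $\nu=\mu^2/(4L)$.

Finally, consider the Lagrangian $f(x)+\langle\lambda,Bx-b\rangle$, where $f$ is $\mu$-strongly convex and $L$-smooth and $B$ has full row rank. Let $(e_x,e_\lambda)$ be the displacement from its stationary point, and put $\epsilon:=\mu/L^2$. Young's inequality gives
$$\big\langle g,\ (e_x+\epsilon B^\top e_\lambda,\,-e_\lambda)\big\rangle\ge\frac\mu2\|e_x\|^2+\frac\epsilon2\sigma_{\min}(B)^2\|e_\lambda\|^2.$$
After normalization, this is (1.4).

In each case, Theorem 1.3 gives a query bound that is polynomial in the dimension and logarithmic in the conditioning.

## 5. Conclusion

A curvature gap is enough for ADA to converge at a rate polynomial in $\kappa$. For deterministic gradient methods, it is not enough for the logarithmic dependence available in the classical settings. A fixed orientation suffices for that dependence even when it is unknown. Without one, polynomially many queries can be necessary in dimension four.

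Several questions remain. The interpolant depends on the transcript, so randomized methods require a different argument. Function values far from the solution would constrain the adversary, and we do not know whether they can be exploited. The model in Section 2 uses two negative and two positive directions, which leaves open saddles of index one and dimensions two and three. The optimal exponent of $\kappa$ in a fixed dimension is also unknown.
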